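# Multi-Objective RLHF Beyond Bradley–Terry: Optimal Distortion under Stochastic Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Objective RLHF (MORLHF) with non-linear aggregation maximizes a weighted $p$-mean of expected rewards, where $p\le 1$. Its guarantees rely on the Bradley–Terry–Luce (BTL) model, under which comparisons reveal reward differences. Xiong and Singh (2025) asked what remains possible under stochastic transitivity, and how this relates to the negative results on distortion in social choice. We answer this question for every $p\in[-\infty,1]$.

Let $R$ be the ratio of the reward bound to the expected reward of the reference policy. When comparisons follow an arbitrary unknown increasing link, the optimal distortion is $(1+o(1))\ln R$ for every $p\in[0,1]$. A sequence of KL-regularized linear sub-problems attains it, for any number of objectives and groups and under any KL budget. Nash aggregation is the exact boundary of this regime: for $p<0$ the optimal distortion is $\widetilde\Theta(R^{|p|/(2+2|p|)})$. Under strong or weak stochastic transitivity alone, it is $\Theta(\sqrt R)$ for $p\ge0$ and $\Theta(R^{(1+|p|)/(2+|p|)})$ for $p<0$. Finally, a BTL temperature that varies with the prompt costs nothing for unconstrained linear aggregation, but forces polynomial distortion for every $p<1$.

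## 1 Introduction

A language model is usually judged on several objectives, and groups of users weigh them differently. Xiong and Singh (2025) describe each group by a weighted $p$-mean of the expected rewards. They reduce the resulting non-linear problem to linear sub-problems and prove convergence under the BTL model.

Trading one objective against another requires the sizes of reward differences as well as their signs. BTL supplies these sizes by assumption. It says that the link from reward differences to choice probabilities is logistic, and that the link is the same for every prompt and objective. In their conclusion, Xiong and Singh propose replacing BTL by stochastic transitivity and relating the result to distortion. The *distortion* of a method is the worst-case ratio between the best achievable aggregated reward and the one the method achieves. We remove the two parts of the BTL assumption in turn.

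**Unknown-Link Problem.** The logistic shape is fragile. Pooling BTL annotators with different noise levels already gives a link that is increasing but in general not logistic. If the link is unknown, the rewards are not identifiable even from infinite data. Voting theory suggests a large loss, since rankings force polynomial distortion even for linear aggregation.

> ***Question 1: Can MORLHF achieve small distortion without knowing the link?***

It can, exactly when $p\ge0$. A shared link lets us order reward differences across objectives and prompts. We reward a win according to how rarely the current policy achieves a win at least as decisive. This loses only a logarithmic factor when the objectives are substitutes ($0\le p\le1$). When they are complements ($p<0$), every method loses a polynomial factor.

**Varying-Noise Problem.** Different prompts and objectives may also be labeled with different amounts of noise. Stochastic transitivity allows this.

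> ***Question 2: What is lost when the link is not shared?***

Then the loss is polynomial for every $p$. For non-linear aggregation, varying only the temperature across prompts is enough.

Our contributions are as follows.

- For an unknown link and $p\in[0,1]$, we determine the optimal distortion, including its leading constant (Theorems 4.1 and 4.2). The algorithm also gives a proportional fairness guarantee across groups, and it tolerates estimated probabilities.
- For an unknown link and $p<0$, we determine the optimal distortion up to logarithmic factors (Theorem 5.1).
- For strong and weak stochastic transitivity, we determine it up to a constant factor for every $p$ (Theorem 5.2).
- We show that $p=1$ is the only aggregation that withstands prompt-dependent temperatures. For $p\le0$, such comparisons give the same exponent as bare rankings (Theorem 5.3).

## 2 Related Works

**MORLHF.** Zhong et al. (2024) and Xiong and Singh (2025) analyze non-linear aggregation under BTL. Bhatia et al. (2020) and Zhang et al. (2026) allow general preferences on each objective, but they measure performance by win rates. We keep the underlying rewards as the benchmark.

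**Unknown Links.** Fishburn (1973) classifies the forms of stochastic transitivity. Debreu (1958) shows that choice probabilities determine cardinal utility on a sufficiently rich domain, which we do not assume. Zhang and Ying (2025) and Kallus (2025) study single-objective alignment with an unknown link, using batch comparisons and a single-index policy model respectively. Our sub-problems have the $\Psi$PO form of Azar et al. (2024), with $\Psi$ recomputed in each round.

**Distortion.** Distortion was introduced by Procaccia and Rosenschein (2006); see Anshelevich et al. (2021) for a survey. Gölz et al. (2025) brought it to alignment, with further results by Alipour and Goyal (2026) and Brodkey et al. (2026). These alignment results concern average utility for heterogeneous users with a logistic link.

The closest work is Ebadian et al. (2024). For one election with $n$ ranked alternatives, they obtain utilitarian distortion $O(\sqrt n)$, matching the lower bound of Boutilier et al. (2015). They also obtain $\Theta(\log n)$ for proportional fairness and Nash welfare, and $\Theta(n)$ for egalitarian welfare. The case $p=0$ of Theorem 4.1 is an analogue of their logarithmic bound. Our main new point is that a shared link extends such a bound to all $p\in[0,1]$, including linear aggregation. The upper bound in Theorem 5.2 follows their use of the stable lotteries of Cheng et al. (2020).

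**Table 1.** Optimal distortion for fixed $p$ as $R\to\infty$. The first row is immediate, and the others are proved here.

| Preference model | $p=1$ | $0<p<1$ | $p=0$ | $p=-\nu<0$ |
|---|---|---|---|---|
| BTL | $1$ | $1$ | $1$ | $1$ |
| Unknown link | $\sim\ln R$ | $\sim\ln R$ | $\sim\ln R$ | $\widetilde\Theta(R^{\nu/(2+2\nu)})$ |
| Prompt-dependent temperature, all policies allowed | $1$ | $R^{\Theta(1)}$ | $R^{1/2-o(1)}$ | $R^{(1+\nu)/(2+\nu)-o(1)}$ |
| Strong or weak transitivity | $\Theta(\sqrt R)$ | $\Theta(\sqrt R)$ | $\Theta(\sqrt R)$ | $\Theta(R^{(1+\nu)/(2+\nu)})$ |

## 3 Preliminaries and Notations

The prompt space $\mathcal X$ and response space $\mathcal Y$ are finite. Prompts have distribution $\rho$, and the reference policy $\pi_{\rm ref}$ has full support. We write $\mathbb E_\pi$ and $\Pr_\pi$ for the experiment
$$x\sim\rho,\qquad y\sim\pi(\cdot\mid x),\qquad y'\sim\pi_{\rm ref}(\cdot\mid x),$$
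where $y$ and $y'$ are independent given $x$.

Let $\mathrm{KL}(\pi)$ be the KL divergence of $\pi$ from $\pi_{\rm ref}$, averaged over prompts. The feasible set $\Pi$ is a compact convex set containing $\pi_{\rm ref}$, such as the set of all policies or a KL ball. Put $\kappa=\max_{\pi\in\Pi}\mathrm{KL}(\pi)$ and assume $\kappa>0$. Like Gölz et al. (2025), we treat KL as a constraint. A penalty coefficient would be measured in reward units, which the comparisons no longer determine.

### 3.1 Multi-Objective and Multi-Group Learning

There are $m$ reward functions $r_i$. Xiong and Singh assume that they lie in $[0,B]$ and have a common mean $C$ under a base policy. We take that policy to be $\pi_{\rm ref}$ and divide by $C$. With $R=B/C\ge2$, this gives
$$r_i(x,y)\in[0,R],\qquad u_i(\pi):=\mathbb E_\pi\, r_i(x,y),\qquad u_i(\pi_{\rm ref})=1 .$$
Unit-sum voting has this normalization, with $R$ equal to the number of alternatives.

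Given a probability vector $\alpha$, the goal is to maximize $M(u(\pi))$ over $\Pi$, where
$$M(z)=\Big(\sum_i\alpha_iz_i^p\Big)^{1/p}.$$
The cases $p=0$ and $p=-\infty$ are the weighted geometric mean (Nash aggregation) and the minimum. The function $M$ is monotone, concave and homogeneous, and it is at most the weighted arithmetic mean. For finite $p$, concavity and homogeneity give
$$M(b)\le\langle\nabla M(z),b\rangle=\sum_i\alpha_i\Big(\frac{M(z)}{z_i}\Big)^{1-p}b_i\qquad(z>0,\ b\ge0).\tag{1}$$
Vector inequalities are coordinatewise, and $\mathbf 1$ is the all-ones vector.

In the multi-group problem, group $n\in[N]$ has weight $\zeta_n$, with $\sum_n\zeta_n=1$. It has its own aggregation $M_n$, with parameters $\alpha^{(n)}$ and $p_n$.

### 3.2 Preference Models and Distortion

Let $P_i(y\succ y'\mid x)$ be the probability that $y$ is preferred to $y'$ on objective $i$. Write $\Delta_i=r_i(x,y)-r_i(x,y')$, and let $\sigma$ be the logistic function. We consider three relaxations of BTL.

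- **Unknown link.** $P_i=F(\Delta_i)$ for an unknown continuous, strictly increasing $F$ with $F(t)+F(-t)=1$. This is also called linear stochastic transitivity.
- **Unknown temperatures.** $P_i=\sigma(\Delta_i/\tau)$, where $\tau>0$ is an unknown function of $x$, or of $(i,x)$.
- **Weak and strong stochastic transitivity.** In the weak model, $P_i>1/2$ exactly when $\Delta_i>0$. The strong model also requires that, whenever $r_i(x,y)\ge r_i(x,y')\ge r_i(x,y'')$,
$$P_i(y\succ y''\mid x)\ge\max\{P_i(y\succ y'\mid x),\,P_i(y'\succ y''\mid x)\}.$$

The first two models satisfy strong stochastic transitivity.

**Example 3.1 (Pooled Annotators).** Suppose each annotator follows BTL with a personal temperature $\tau$. If questions are assigned to annotators at random, the pooled data have the unknown link $F(t)=\mathbb E\,\sigma(t/\tau)$. If each prompt has its own annotator, the temperature is prompt-dependent.

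A *rule* sees $\rho,\pi_{\rm ref},\Pi,R,M$ and the probabilities $P$, and returns $\hat\pi\in\Pi$. Its distortion in a model is
$$\sup\ \frac{\max_{\pi\in\Pi}M(u(\pi))}{M(u(\hat\pi))},$$
where the supremum is over all instances of that model with the given $p$ and $R$. The optimal distortion is the infimum over rules. Randomizing the rule does not help, because $M\circ u$ is concave. Under BTL the optimal distortion is $1$, since $u_i(\pi)=1+\mathbb E_\pi\,\sigma^{-1}(P_i)$.

## 4 Algorithm for an Unknown Link

Suppose that $p_n\in[0,1]$ for every group, and define
$$\Phi(z)=\sum_n\zeta_n\ln M_n(z).$$
The *score* on objective $i$ is $s_i(x,y,y')=P_i(y\succ y'\mid x)$. The *tail vector* of a policy at level $s$ has coordinates
$$z_i^\pi(s)=\Pr_\pi[s_i\ge s].$$
Neither quantity requires knowledge of $F$.

> **Algorithm 1: Tail-Shaped Policy Optimization**
>
> **Input:** scores $s_i$ and $\eta\in(0,1)$. Set $\varepsilon=\eta/R$, $T=\lceil4\kappa/\varepsilon^2\rceil$ and $\beta=\sqrt{T/\kappa}/\varepsilon$.
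>
> **For** $t=1,\dots,T$:
> 1. Compute $\pi^t=\arg\max_{\pi\in\Pi}\ \mathbb E_\pi\big[\sum_{j<t}G^j\big]-\beta\,\mathrm{KL}(\pi)$.
> 2. Set $\Psi_i^t(s)=\partial_i\Phi\big(z^{\pi^t}(s)+\varepsilon\mathbf 1\big)$.
> 3. Set $G^t(x,y)=\mathbb E_{y'\sim\pi_{\rm ref}(\cdot\mid x)}\sum_i\Psi_i^t\big(s_i(x,y,y')\big)$.
>
> **Return** $\hat\pi=\eta\,\pi_{\rm ref}+(1-\eta)\frac1T\sum_t\pi^t$.

Each round solves a KL-regularized problem with one scalar reward. For one group with $p=1$, a score is rewarded by the inverse of its tail frequency, pooled over all objectives. For $p=0$, the tail frequency is taken within the score's own objective. The number of rounds does not depend on $m$ or $N$.

**Theorem 4.1 (Upper Bound).** *Suppose the link is unknown and every $p_n\in[0,1]$. For every $\pi\in\Pi$, the output of Algorithm 1 satisfies*
$$\sum_n\zeta_n\frac{M_n(u(\pi))}{M_n(u(\hat\pi))}\ \le\ \Lambda:=\frac{\ln(1+R/\eta)+1/\eta+2}{1-\eta}.$$
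*For $\eta=1/(1+\sqrt{\ln R})$, we have $\Lambda=\ln R+O(\sqrt{\ln R})$.*

*If $F$ has slope at least $\lambda$ on $[0,R]$, the same bound holds when the scores are replaced by estimates $\hat s_i\in[0,1]$ with $\mathbb E_\pi|\hat s_i-s_i|\le\lambda\eta^2$ for all $i$ and all $\pi\in\Pi$.*

For one group, the theorem bounds the distortion by $\Lambda$. For several groups it gives an approximate consensus. Suppose some feasible policy meets every target $M_n(u(\pi))\ge c_n$. By Markov's inequality, the groups that receive less than $\delta c_n/\Lambda$ under $\hat\pi$ have total weight at most $\delta$.

The proof uses $0\le p\le1$ in one essential way: every coordinate of $\nabla\ln M$ is non-increasing in every coordinate of $z$. This makes threshold links the worst case, and the cost of all thresholds together telescopes to a logarithm. The resulting bound is sharp.

**Theorem 4.2 (Lower Bound).** *With an unknown link, every rule has distortion at least $\ln R-2\ln\ln R-O(1)$, for every $p$. This holds with all policies allowed and at most $2R$ objectives. It also holds with one objective and a KL budget.*

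## 5 General Aggregation and Weaker Transitivity

In this section $p$ is fixed, and constants in lower bounds may depend on it. For $p<0$ we write $\nu=-p$. Exponents at $\nu=\infty$ are understood as limits.

### 5.1 Unknown Link with $p<0$

**Theorem 5.1 (Complements).** *With an unknown link and $p=-\nu<0$, the optimal distortion lies between $\Omega(R^{\nu/(2+2\nu)})$ and $O(R^{\nu/(2+2\nu)}\ln^2R)$.*

For $p<0$, the aggregation is dominated by the objectives that are worst off, and an unknown link can hide which ones these are. Our rule first obtains a known lower bound on each expected reward. It then applies Algorithm 1 with more weight on the objectives whose lower bounds are small.

### 5.2 Varying Noise

Define $\gamma(p)=1/2$ for $p\ge0$, and $\gamma(p)=(1+\nu)/(2+\nu)$ for $p=-\nu<0$.

**Theorem 5.2 (Stochastic Transitivity).** *Under weak stochastic transitivity, some rule has distortion at most $12R^{\gamma(p)}$. Under strong stochastic transitivity, every rule has distortion $\Omega(R^{\gamma(p)})$. This lower bound also holds in the unknown-link model for every rule that is a continuous function of $P$.*

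The last statement covers pipelines that convert probabilities to rewards by a fixed continuous map and then solve a strictly concave policy optimization problem. For $p\in[0,1]$, they have distortion $\Omega(\sqrt R)$, whereas Algorithm 1 achieves $(1+o(1))\ln R$. The statement also explains why the accuracy required in Theorem 4.1 depends on the slope of $F$.

**Theorem 5.3 (Prompt-Dependent Temperature).** *Suppose all policies are allowed and $P_i=\sigma(\Delta_i/\tau_x)$ with unknown $\tau_x$. The optimal distortion is $1$ for $p=1$, is $R^{\Theta(1)}$ for $0<p<1$, and is $R^{\gamma(p)-o(1)}$ for $p\le0$.*

Here the rule knows all reward differences at each prompt up to one common factor. For $p\le0$, this knowledge does not improve the exponent over rankings.

## 6 Conclusion

We determined the optimal distortion of $p$-mean MORLHF with an unknown link and under stochastic transitivity. Between Nash and linear aggregation, the shape of the link is worth only a factor of about $\ln R$, provided the link is shared. When annotators differ only in their noise levels, assigning them at random ensures this.

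Several questions remain. Theorem 5.1 leaves a factor $\ln^2R$, and Theorem 5.3 does not determine the exponent for $0<p<1$. Our results also take the comparison probabilities, or estimates of them, as given. The optimal number of comparisons needed to reach distortion $O(\ln R)$ is open.

## Appendix A. Proof of Theorems

The lower bounds use the gap instances of Appendix B. There $S=R-1$, and $g_i(\pi)$ is the expected gap that objective $i$ collects under $\pi$. In each lower bound, $D$ is the distortion of the rule and $\hat\pi$ is the policy given by Lemma B.2. Unless stated otherwise, the weights are equal and all policies are allowed.

### A.1 Proof of Theorem 4.1

The function $\Phi$ is concave, and
$$\partial_i\Phi(z)=\sum_n\zeta_n\frac{\alpha_i^{(n)}z_i^{p_n-1}}{\sum_j\alpha_j^{(n)}z_j^{p_n}}\ \ge 0 .$$
We use three properties.

- **(a)** If $z\ge z'>0$, then $\nabla\Phi(z)\le\nabla\Phi(z')$. This holds because $0\le p_n\le1$.
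- **(b)** For $c>0$, we have $\nabla\Phi(cz)=\nabla\Phi(z)/c$, $\Phi(c\mathbf 1)=\ln c$ and $\langle\nabla\Phi(c\mathbf 1),\mathbf 1\rangle=1/c$.
- **(c)** $\sum_n\zeta_nM_n(b)/M_n(z)\le\langle\nabla\Phi(z),b\rangle$, by (1).

**Step 1: From rewards to scores.** Let $\psi(s)$ equal $0$ for $s\le1/2$, equal $F^{-1}(s)$ on $[1/2,F(R)]$, and equal $R$ above $F(R)$. This function is non-decreasing. For exact scores, $\psi(s_i)=\max(\Delta_i,0)$, so
$$\psi(s_i)\le r_i(x,y)\le r_i(x,y')+\psi(s_i).$$
Under the slope assumption, $\psi$ is $1/\lambda$-Lipschitz.

From now on $s_i$ denotes the scores given to the algorithm, and $v_i(\pi)=\mathbb E_\pi\psi(s_i)$. Taking expectations gives, for all $\pi\in\Pi$,
$$v(\pi)-\delta\mathbf 1\le u(\pi)\le v(\pi)+(1+\delta)\mathbf 1,\tag{2}$$
with $\delta=0$ for exact scores and $\delta=\eta^2$ for estimates.

**Step 2: Each iterate earns little under its own shaped reward.** Fix $t$. List all score values, over all objectives, as $\ell_1>\dots>\ell_K$. Put $z^0=\varepsilon\mathbf 1$ and $z^k=z^{\pi^t}(\ell_k)+\varepsilon\mathbf 1$. Then $z^K=(1+\varepsilon)\mathbf 1$ and $\Pr_{\pi^t}[s_i=\ell_k]=z_i^k-z_i^{k-1}$. By concavity,
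$$\mathbb E_{\pi^t}G^t=\sum_k\langle\nabla\Phi(z^k),z^k-z^{k-1}\rangle\le\sum_k\big(\Phi(z^k)-\Phi(z^{k-1})\big)=\ln(1+1/\varepsilon).$$
By (a) and (b), $0\le G^t\le1/\varepsilon$. Lemma B.1 therefore gives, for every $\pi\in\Pi$,
$$\frac1T\sum_t\mathbb E_\pi G^t\le\ln(1+R/\eta)+1.\tag{3}$$

**Step 3: The shaped reward covers every link.** Let $a^t=v(\pi^t)+\eta\mathbf 1$. Since $\psi$ is non-decreasing and takes values in $[0,R]$, every level $s$ satisfies
$$a^t\ge\psi(s)\big(z^{\pi^t}(s)+\varepsilon\mathbf 1\big).$$
If $\psi(s)>0$, properties (a) and (b) give
$$\psi(s)\,\partial_i\Phi(a^t)\le\Psi_i^t(s).$$
This also holds when $\psi(s)=0$. Substitute $s=s_i$, take $\mathbb E_\pi$, and sum over $i$. We obtain $\langle\nabla\Phi(a^t),v(\pi)\rangle\le\mathbb E_\pi G^t$.

Since $a^t\ge\eta\mathbf 1$, we also have $\langle\nabla\Phi(a^t),\mathbf 1\rangle\le1/\eta$. Now (c) and (2) yield
$$\sum_n\zeta_n\frac{M_n(u(\pi))}{M_n(a^t)}\le\mathbb E_\pi G^t+\frac{1+\delta}{\eta}\le\mathbb E_\pi G^t+\frac1\eta+1.\tag{4}$$

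**Step 4: Averaging.** Let $\bar a=\frac1T\sum_ta^t$. By (2) and $\delta\le\eta^2$,
$$u(\hat\pi)\ge\eta\mathbf 1+(1-\eta)\big(\bar a-(\eta+\delta)\mathbf 1\big)\ge(1-\eta)\bar a .$$
Each $1/M_n$ is convex. Averaging (4) over $t$ and applying (3) proves the theorem. ∎

### A.2 Proof of Theorem 4.2

The construction forces the rule to hedge over scales, as in online search (El-Yaniv et al., 2001).

Take $R$ large, and let $k=\lceil\ln R\rceil$ and $h=\lfloor\log_2(R/k^2)\rfloor$. List the distinct integers $a2^b$ with $k\le a\le2k$ and $0\le b<h$ as $n_0<\dots<n_J$. Their sum $Z$ is at most $2k^22^h\le2R$. Put $q_j=n_j/Z$.

**All policies allowed.** Index both objectives and prompts by $\mathbb Z_Z$, with prompts uniform. Partition $\mathbb Z_Z$ into sets $I_j$ of sizes $n_j$. At prompt $x$, response $j$ is the favorite of the objectives in $x+I_j$.

In scenario $l\in\{0,\dots,J\}$, the gaps attached to response $j$ equal $S$ for $j\le l$ and $0$ for $j>l$. Ordering by decreasing $j$ verifies condition (i) of Lemma B.2.

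Always playing $l$ gives every objective $Sq_l$. Let $\theta_j$ be the overall probability that $\hat\pi$ plays $j$, so that $\sum_j\theta_j\le1$. Since $M$ is at most the arithmetic mean,
$$Sq_l\le D\Big(1+S\sum_{j\le l}\theta_jq_j\Big)\qquad\text{for all }l.\tag{5}$$

**One objective with a KL budget.** Let prompt $j$ have probability $q_j$. It has the null response and one favorite, whose reference probability is $e^{-k/q_j}\le1/R$. In scenario $l$, the gap at prompt $j$ is $S$ for $j\le l$ and $0$ otherwise. Let $\Pi=\{\pi:\mathrm{KL}(\pi)\le k\}$.

Playing the favorite at prompt $l$ and following $\pi_{\rm ref}$ elsewhere is feasible. Hence (5) holds again, with $\theta_j$ now the probability that $\hat\pi$ plays the favorite at prompt $j$. Since $\mathrm{KL}(\hat\pi)\ge k\sum_j\theta_j-\ln2$, we have $\sum_j\theta_j\le1+1/k$.

**Summing the scenarios.** In either case, multiply (5) by $(1/q_l-1/q_{l+1})/S$, with $1/q_{J+1}:=0$, and sum over $l$. This gives
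$$1+\sum_{l<J}\Big(1-\frac{n_l}{n_{l+1}}\Big)\le D\Big(\frac1{Sq_0}+\sum_j\theta_j\Big)\le D\Big(1+\frac5k\Big).$$
The left side equals
$$1+h\sum_{a=k+1}^{2k}\frac1a\ \ge\ 1+h\Big(\ln2-\frac1{2k}\Big)\ \ge\ h\ln2\ \ge\ \ln\frac{R}{2k^2}.$$
Therefore $D\ge\ln R-2\ln\ln R-O(1)$. ∎

### A.3 Proof of Theorem 5.1

**The rule.** Call $s$ a *level* if it is a score value or $+\infty$, where $z^\pi(+\infty)=0$. For each power of two $U\in[1,R]$, do the following.

1. Find the largest level $s_U$ for which some $\pi_U\in\Pi$ satisfies $M\big(Rz^{\pi_U}(s_U)+2\sqrt R\,\mathbf 1\big)\ge U$. The lowest level always qualifies.
2. Put $h=\sqrt R\,z^{\pi_U}(s_U)+2\cdot\mathbf 1$, so that $M(h)\ge U/\sqrt R$.
3. Define the probability vector $\zeta_i=\alpha_i(M(h)/h_i)^\nu$. Apply Theorem 4.1 with one group $M_i(z)=z_i$ of weight $\zeta_i$ for each objective. This gives a policy $\pi_U'$ with
$$\sum_i\zeta_i\frac{u_i(\pi)}{u_i(\pi'_U)}\le\Lambda=O(\ln R)\qquad\text{for all }\pi\in\Pi .$$
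If $\nu=\infty$, take $\pi'_U=\pi_{\rm ref}$ instead.
4. Form $\tilde\pi_U=\frac12\pi_{\rm ref}+\frac14\pi_U+\frac14\pi_U'$.

The rule returns the uniform mixture of the policies $\tilde\pi_U$.

**Upper bound.** Let $\pi^*$ be optimal, with value $V\in[1,R]$, and choose $U$ with $U\le V<2U$. Let $s^*$ be the smallest score value with $\psi(s^*)\ge\sqrt R$, or $+\infty$ if there is none. By (2),
$$u(\pi^*)\le Rz^{\pi^*}(s^*)+2\sqrt R\,\mathbf 1 .$$
Thus $s_U\ge s^*$, and hence $u(\pi_U)\ge\sqrt R\,z^{\pi_U}(s_U)$. The vector $a=4u(\tilde\pi_U)$ therefore satisfies both $a\ge h$ and $a\ge u(\pi'_U)$.

For finite $\nu$, inequality (1) gives
$$V\le M(a)^{1+\nu}\sum_i\alpha_ih_i^{-\nu}\frac{u_i(\pi^*)}{u_i(\pi_U')}\le\Lambda\frac{M(a)^{1+\nu}}{M(h)^{\nu}}\le\Lambda M(a)^{1+\nu}\Big(\frac{2\sqrt R}{V}\Big)^{\nu}.$$
So $V/M(a)\le2\Lambda R^{\nu/(2+2\nu)}$. For $\nu=\infty$, the same bound follows from $M(a)\ge M(h)\ge V/(2\sqrt R)$. The returned policy has reward vector at least $a/(4(1+\log_2R))$, which proves the upper bound.

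**Lower bound.** Take $K=\lfloor S^{\nu/(2+2\nu)}\rfloor$ objectives. At prompts $x_1$ and $x_2$, all objectives have the same favorite. At $x_3$, the favorite of objective $i$ is response $i$. A fourth prompt has the remaining probability and no favorites. Scenario $k\in[K]$ has the following gaps.

| Prompt | Probability | $i<k$ | $i=k$ | $i>k$ |
|---|---|---|---|---|
| $x_1$ | $1/3$ | $0$ | $0$ | $\sqrt S$ |
| $x_2$ | $1/(3\sqrt S)$ | $S$ | $\sqrt S$ | $\sqrt S$ |
| $x_3$ | $K/(3S)$ | $S$ | $S$ | $S$ |

Order the pairs as $(1,x_1),\dots,(K,x_1),(K,x_2),\dots,(1,x_2)$, followed by the pairs at $x_3$. In every scenario the gaps are non-decreasing along this order, so Lemma B.2 applies.

Choose $k$ with $\hat\pi(k\mid x_3)\le1/K$. In scenario $k$ we have $g_k(\hat\pi)\le2/3$, and so $M(\mathbf 1+g(\hat\pi))\le2K^{1/\nu}$.

Let $\pi$ play the favorite at $x_1$ and $x_2$, and response $k$ at $x_3$. Then $g_k(\pi)\ge K/3$. Every other objective gets at least $\sqrt S/3\ge K^{1+1/\nu}/3$. Hence $M(g(\pi))\ge2^{-1/\nu}K^{1+1/\nu}/3$, and $D\ge2^{-1/\nu}K/6$. For $\nu=\infty$, read $1/\nu$ as $0$. ∎

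### A.4 Proof of Theorem 5.2

**Upper bound.** For $p=-\infty$, the policy $\pi_{\rm ref}$ has distortion at most $R$. Otherwise let $k=\lceil R^{\gamma(p)}\rceil$, and run the iteration of Lemma B.1 with
$$G^t(x,y)=\sum_i\alpha_i\Pr_{y_1,\dots,y_k\sim\pi^t(\cdot\mid x)}\big[r_i(x,y)>r_i(x,y_j)\text{ for all }j\big],$$
where the $y_j$ are independent. Weak stochastic transitivity makes $G^t$ computable from $P$.

Among $k+1$ independent draws, at most one is strictly best, so $\mathbb E_{\pi^t}G^t\le1/(k+1)$. Let $\pi^*$ be optimal, with value $V$. For $T=\lceil4\kappa k^2\rceil$, the lemma gives $\frac1T\sum_t\mathbb E_{\pi^*}G^t\le2/k$.

For any responses,
$$r_i(x,y)\le\sum_jr_i(x,y_j)+R\cdot\mathbb I\{r_i(x,y)>r_i(x,y_j)\text{ for all }j\}.$$
Take expectations and average over $t$. With $\bar\pi=\frac1T\sum_t\pi^t$, this gives $u(\pi^*)\le k\,u(\bar\pi)+Re$ for a vector $e\ge0$ with $\langle\alpha,e\rangle\le2/k$.

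Return $(\bar\pi+\pi_{\rm ref})/2$. Let $a=u(\bar\pi)+\mathbf 1$ and $\mu=M(a)\ge1$, so that the returned policy has value $\mu/2$. By (1) and $a\ge\mathbf 1$,
$$V\le k\mu+\frac{2R}{k}\mu^{1-p}.$$
There are three cases.

- If $p\ge0$, then $\mu^{1-p}\le\mu$ and $R/k\le k$, so $V\le3k\mu$.
- If $p<0$ and $\mu\ge R/k$, then $V\le R\le k\mu$.
- If $p<0$ and $\mu<R/k$, then $(R/k)\mu^\nu\le(R/k)^{1+\nu}\le k$, so $V\le3k\mu$.

The distortion is therefore at most $6k\le12R^{\gamma(p)}$.

**A family of instances.** We describe the lower-bound construction in a form that also serves Theorem 5.3. Let $E\subseteq[n]\times[n]$ have $|E|\ge n^2/2$. Suppose it is partitioned into $Q\ge n$ matchings $E_1,\dots,E_Q$, some possibly empty.

The objectives are pairs $(k,j)\in[K]\times[n]$, and the scenarios are pairs $(l,t)\in[K]\times[n]$. There are three blocks of prompts. Each block has probability $1/3$, spread uniformly.

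1. *A prompt for each $q\in[Q]$.* If $j$ is a right endpoint of $E_q$, objective $(k,j)$ has its own favorite response, also named $(k,j)$. Its gap is $S$ if $(t,j)\in E_q$, and $0$ otherwise.
2. *A prompt for each $j\in[n]$.* The objectives $(k,j)$, $k\in[K]$, share a favorite. The gap is $S$ if $(t,j)\notin E$, and $0$ otherwise.
3. *A prompt for each $A\subseteq[K]$.* The objectives $(k,j)$ with $k\in A$ share a favorite. The gap is $S$ if $l\notin A$, and $0$ otherwise.

In scenario $(l,t)$, let $\pi$ play $(l,j)$ at the prompt $q$ with $(t,j)\in E_q$, and play the favorite in blocks 2 and 3. Then, for all $j$,
$$g_{(l,j)}(\pi)\ge\frac S{3Q},\qquad g_{(k,j)}(\pi)\ge\frac S{12}\quad(k\ne l).\tag{6}$$

Call objective $(l,j)$ *needy* in scenario $(l,t)$ if $(t,j)\in E$. A needy objective has a positive gap only at the prompt $q$ whose matching contains $(t,j)$. Since each $E_q$ is a matching,
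$$\sum_{\text{scenarios}}\ \sum_{i\text{ needy}}g_i(\hat\pi)=\frac S{3Q}\sum_q\sum_{(t,j)\in E_q}\sum_l\hat\pi\big((l,j)\mid q\big)\le\frac S3.\tag{7}$$

Now suppose $p=-\nu$ is finite and negative. Take $n\ge S^{1/(2+\nu)}$ and $K=\lceil n^\nu\rceil$, so that $Kn^2\ge S$. The sum in (7) has at least $Kn^2/2$ terms, and at most $Kn^2/6$ of them exceed $2$. So one of the $Kn$ scenarios has at least $n/3$ objectives with $g_i(\hat\pi)\le2$. In that scenario,
$$M(\mathbf 1+g(\hat\pi))\le3(3K)^{1/\nu}.$$
On the other hand, (6) and $K\le2Q^\nu$ give
$$M(g(\pi))^{-\nu}\le\frac1K\Big(\frac{3Q}S\Big)^\nu+\Big(\frac{12}S\Big)^\nu\le\frac3K\Big(\frac{12Q}S\Big)^\nu .$$
Combining these bounds,
$$D\ge9^{-1/\nu}\,\frac{S}{36Q}.\tag{8}$$

**Lower bound.** Take $E=[n]\times[n]$, split into $Q=n$ perfect matchings. Parts (ii) and (iv) of Lemma B.2 require no condition on the gaps, so the following cases prove both lower-bound statements.

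- If $-\infty<p<0$, take $n=\lceil S^{1/(2+\nu)}\rceil$ in (8).
- If $p=-\infty$, take $n=1$ and $K=\lceil S\rceil$. By (7), in some scenario the needy objective gets at most $1/3$. By (6), $D\ge S/16$.
- If $p\ge0$, take $K=1$ and $n=\lceil\sqrt S\rceil$. Every objective is needy, so in some scenario the mean of $g(\hat\pi)$ is at most $1/3$. By (6), $D\ge S/(4n)$.

In each case $D=\Omega(R^{\gamma(p)})$. ∎

### A.5 Proof of Theorem 5.3

**Case $p=1$.** Fix a response $y_0$, and at each prompt maximize $\sum_i\alpha_i\sigma^{-1}(P_i(y\succ y_0\mid x))$ over $y$. This is a positive affine function of $\sum_i\alpha_ir_i(x,y)$, so the resulting policy is optimal.

For $p<1$, the upper bounds follow from Theorem 5.2. For the lower bounds we use part (iii) of Lemma B.2, so all gaps at a prompt must be equal.

**Case $p\le0$.** For $p=-\infty$, the instance in A.4 already has this property.

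For finite $p$, fix an integer $b\ge2$ and take $E$ from Lemma B.3. Let $n=b^d$ be the smallest power of $b$ that is at least $S^{1/(2+|p|)}$. As $R\to\infty$, we have $|E|=(1-o(1))n^2$ and $Q=n^{1+5/\log_2b}$.

Change block 1 of the construction as follows. All gaps at prompt $q$ equal $S$ if $t$ is a left endpoint of $E_q$, and equal $0$ otherwise. Now all gaps at each prompt are equal.

Suppose a needy objective $(l,j)$ has a positive gap at $q$. Then $t$ and $j$ are endpoints of $E_q$, and $(t,j)\in E$. Since $E_q$ is induced, $(t,j)\in E_q$. So needy objectives are unaffected by the change, and (6)–(8) still hold. For $p<0$ this gives $D=\Omega(S/Q)$.

For $p=0$, take $K=1$. Use $\ln(1+g_i)\le g_i$ for needy objectives and $\ln(1+g_i)\le\ln R$ for the others. By (7), the average of $\ln M(\mathbf 1+g(\hat\pi))$ over scenarios is at most
$$\frac{S/3+(n^2-|E|)\ln R}{n^2}=o(\ln R).$$
With (6), this gives $D\ge R^{-o(1)}S/Q$.

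Since $b$ can be arbitrarily large, $D\ge R^{\gamma(p)-o(1)}$ in both cases.

**Case $0<p<1$.** Fix an integer $q$ so large that $A=q^{(1-p)/2}$ satisfies $1+1/A\le2^{p/2}$. Let $d$ be the largest integer with $\big(\sqrt2\,q\,(q+A)^{1/p}\big)^d\le S$. Then $d=\Theta(\ln R)$.

Prompts are uniform on $[q]^d$, and the non-null responses are the subsets $V\subseteq[d]$. An objective is a pair $(V,a)$ with $a\in[q]^V$, and its weight is $A^{d-|V|}/(q+A)^d$. Its favorite is $V$ at the prompts with $x_V=a$, and it has no favorite elsewhere. A scenario is a pair $(U,c)$ with $U\subseteq[d]$ and $c\in[q]^U$. All gaps equal $S$ at prompts with $x_U=c$, and $0$ elsewhere.

Fix a scenario and a policy. Let $\theta_V$ be the probability of playing $V$ given $x_U=c$. The objectives with first component $V$ collect a total of $Sq^{-|U|}\theta_V$, and only $q^{|V\setminus U|}$ of them can collect anything. By concavity of $t\mapsto t^p$,
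$$M(g)^p\le\sum_V\frac{A^{d-|V|+2|V\setminus U|}}{(q+A)^d}\big(Sq^{-|U|}\theta_V\big)^p=W_U^p\sum_VA^{-|V\triangle U^c|}\,\theta_V^p,$$
where
$$W_U^p=\frac{A^{2d-|U|}}{(q+A)^{d}}\big(Sq^{-|U|}\big)^p .$$
The policy that always plays $U^c$ attains $M(g)=W_U$. The choice of $d$ gives $W_U\ge2^{d/2}$.

Now consider $\hat\pi$, and let $\bar\theta_V$ be its overall probability of playing $V$. Draw $U$ uniformly and then $c$ uniformly. By Jensen's inequality,
$$\mathbb E\sum_VA^{-|V\triangle U^c|}\theta_V^p\le\Big(\frac{1+1/A}2\Big)^d\sum_V\bar\theta_V^{\,p}\le\big((1+1/A)2^{-p}\big)^d\le2^{-pd/2}.$$
So in some scenario,
$$M(\mathbf 1+g(\hat\pi))^p\le1+M(g(\hat\pi))^p\le2\cdot2^{-pd/2}\,W_U^p .$$
Hence $D\ge2^{d/2-1/p}=R^{\Omega(1)}$. ∎

## Appendix B. Auxiliary Lemmas

The first lemma is the standard bound for follow-the-regularized-leader (see Shalev-Shwartz, 2012).

**Lemma B.1 (Linear Sub-Problems).** *Let $\beta=H\sqrt{T/\kappa}$, and let $\pi^t$ maximize*
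$$L_t(\pi)=\mathbb E_\pi\sum_{j<t}G^j-\beta\,\mathrm{KL}(\pi)$$
*over $\Pi$. Suppose each $G^t$, which may depend on $\pi^t$, takes values in $[0,H]$ and satisfies $\mathbb E_{\pi^t}G^t\le c$. Then, for every $\pi\in\Pi$,*
$$\frac1T\sum_{t=1}^T\mathbb E_\pi G^t\le c+2H\sqrt{\kappa/T}.$$

*Proof.* Identify a policy with the joint law of $(x,y)$. By Pinsker's inequality, $L_t$ is $\beta$-strongly concave in $\ell_1$. Put $e=\pi^{t+1}-\pi^t$. Adding the optimality inequalities for $\pi^t$ and $\pi^{t+1}$ gives
$$\beta\|e\|_1^2\le\langle G^t,e\rangle\le H\|e\|_1 .$$
Thus $\langle G^t,e\rangle\le H^2/\beta$, and so $L_{t+1}(\pi^{t+1})\le L_t(\pi^t)+c+H^2/\beta$. Since $L_1(\pi^1)=0$, every $\pi\in\Pi$ satisfies $L_{T+1}(\pi)\le T(c+H^2/\beta)$. The claim follows from $\mathrm{KL}(\pi)\le\kappa$. ∎

**Gap instances.** Put $S=R-1$. In a gap instance there is a null response, which $\pi_{\rm ref}$ plays with probability at least $1-1/R$ at every prompt. Each objective $i$ has at most one *favorite* response at each prompt $x$, and it is never the null response.

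A *scenario* assigns a gap $w_{i,x}\in[0,S]$ to each pair $(i,x)$ that has a favorite. It defines
$$g_i(\pi)=\mathbb E_\pi\big[w_{i,x}\,\mathbb I\{y\text{ is the favorite of }i\text{ at }x\}\big],$$
$$r_i(x,y)=1-g_i(\pi_{\rm ref})+w_{i,x}\,\mathbb I\{y\text{ is the favorite of }i\text{ at }x\}.$$
Since $g_i(\pi_{\rm ref})\le1$, these rewards satisfy the normalization of Section 3.1, and $g\le u\le\mathbf 1+g$.

**Lemma B.2 (Indistinguishable Scenarios).** *Fix a family of scenarios with the same favorites. Suppose a rule has distortion at most $D$ in one of the following settings.*

- *(i) The link is unknown, and there is one ordering of the pairs $(i,x)$ along which the gaps of every scenario are non-decreasing.*
- *(ii) The temperatures $\tau_{i,x}$ are unknown.*
- *(iii) The temperatures $\tau_x$ are unknown, and in each scenario the gaps depend only on $x$.*
- *(iv) The link is unknown, and the rule is continuous in $P$.*

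*Then there is one policy $\hat\pi\in\Pi$ such that $M(g(\pi))\le D\,M(\mathbf 1+g(\hat\pi))$ for every scenario and every $\pi\in\Pi$.*

*Proof.* Comparisons that do not involve a favorite have probability $1/2$ in every scenario. Let $\xi>0$ be small.

For (i), suppose there are $K$ pairs. Replace the $k$-th gap $w$ by $(1-\xi)w+\xi Sk/K$. The gaps are now positive and strictly increasing, so some link maps the $k$-th gap to $1/2+k/(4K)$ for every $k$.

For (ii) and (iii), replace each gap $w$ by $w'=(1-\xi)w+\xi S$, and use temperature $w'/\ln3$. Every favorite then wins with probability $3/4$.

In these three cases, $P$ depends on neither the scenario nor $\xi$. The rule therefore always returns the same $\hat\pi$. Apply its distortion guarantee and let $\xi\to0$.

For (iv), use the gaps $w'$ and a link that maps all of them into $[3/4-\xi,3/4]$. As $\xi\to0$, the probabilities have the same limit in every scenario. By continuity, so do the outputs of the rule. Take $\hat\pi$ to be that limit. ∎

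The last lemma is a bipartite version of a construction of Alon, Moitra and Sudakov (2013). We include a short proof. A matching in $E$ is *induced* if no other edge of $E$ joins one of its left endpoints to one of its right endpoints.

**Lemma B.3 (Induced Matchings).** *Let $n=b^d$. There is a set $E\subseteq[n]\times[n]$ with $|E|\ge(1-b^4/d)n^2$ that can be partitioned into $32^dn$ induced matchings, some possibly empty.*

*Proof.* Identify $[n]$ with $[b]^d$. Let $\mu$ be the mean of $\|t-j\|_2^2$ over uniform pairs $(t,j)$. Let $E$ consist of the pairs with $\big|\|t-j\|_2^2-\mu\big|\le d$. The variance is at most $db^4$, so Chebyshev's inequality gives the bound on $|E|$.

Group the edges by the sum $t+j$. There are at most $(2b)^d$ classes, and each is a matching. For edges $(t,j)$ and $(t',j')$ in one class, the parallelogram law gives
$$\|t-j'\|_2^2+\|t-t'\|_2^2=\tfrac12\big(\|t-j\|_2^2+\|t'-j'\|_2^2\big)\le\mu+d .$$
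Also $t-j'=t'-j$. So if $(t,j')$ or $(t',j)$ is an edge, then $\|t-t'\|_1\le\|t-t'\|_2^2\le2d$.

At most $2^d\binom{3d}{d}\le16^d$ integer vectors, including zero, have $\ell_1$-norm at most $2d$. Greedy coloring therefore splits each class into $16^d$ induced matchings. ∎
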